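# The Price of Hidden Patience in Real-Time Ride Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-sharing platform knows neither how long an arriving customer will wait for pickup nor how long an idle driver will stay. We determine what this ignorance costs in the model of Özkan and Ward (2020), when the system starts empty, the objective is the number of matches, and the benchmark is the hindsight optimum. The platform knows all rates and distributions. It may ask each customer one question with $k$ possible answers and each driver one question with $\ell$ possible answers, and the answers are truthful. We prove that the best worst-case ratio in a large market is the value $\gamma(k,\ell)$ of a game on the unit interval, which is symmetric in $k$ and $\ell$. We show that $\gamma(k,1)=1-(k/(k+1))^k$, $\gamma(k,k)=k/(k+1)$, and $\gamma(k,\infty)=1-1/m(k)$, where $m$ is the renewal function of the uniform distribution. In particular, without questions, no policy has a better worst-case ratio than the $1/2$ of the closest driver policy, even with exact forecasts of the arrival rates. When arrival rates are constant, the best ratio is $1-1/m(k)$ for every $\ell$. A queue-threshold policy attains that ratio, whereas the closest driver policy stays at $1/2$.

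**Keywords:** ride sharing • dynamic matching • competitive ratio • value of information

## 1. Introduction

We study a matching system in which drivers wait in the areas of a city and customers must be served on arrival or lost. Both sides are impatient. A customer refuses a driver whose pickup time exceeds her patience, and a driver leaves if he is idle for too long. The system controller knows the distributions of these patience times but not their realizations.

Özkan and Ward (2020) show that, in a large market, the best such a controller can do is given by a continuous linear program (CLP). They also show that policies based on the CLP can do much better than the closest driver (CD) policy. Their notion of admissibility deliberately hides the patience of the arriving customer, so that the controller cannot send distant drivers only to customers who will wait for them. We ask how many matches are lost because patience is hidden, and how many can be recovered by learning a little about it, for example by making a second offer.

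An informal example suggests the answer. A demand hot spot moves along a road, and drivers appear far ahead of it. A driver who has waited for time $u$ is still present with probability $e^{-\theta u}$. The hot spot has come closer during that time, and we choose the customers' patience so that he is accepted with probability $1-e^{-\theta u}$. Let drivers and customers arrive at the same rate. A controller who offers drivers of age $u$ matches at most the fraction $\min\{e^{-\theta u},1-e^{-\theta u}\}\le 1/2$ of the customers. In hindsight, nearly everyone can be matched: each driver is used just before he leaves, for a customer who is just willing to wait for him. We show that this example is asymptotically the worst case at every level of information that we consider.

### 1.1. Contributions of This Paper

All of our results concern the unweighted number of matches, an initially empty system, and truthful answers.

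**Determining the Best Worst-Case Ratio.** We allow one question with $k$ answers per customer and one with $\ell$ answers per driver. The best fraction of the hindsight optimum that can be guaranteed in a large market is the value $\gamma(k,\ell)$ of a zero-sum game (Theorems 1 and 2), which we compute for three infinite families (Proposition 1). The two kinds of information are complements. One bit from one side raises the ratio from $1/2$ to $5/9$, and complete information on one side raises it to $1-1/e\approx0.632$. One bit from each side gives $2/3$.

**Attaining the Ratio Without Estimating Parameters.** When nothing is asked of drivers, a policy that makes $k$ successive offers and uses no rates or distributions is minimax optimal (Theorem 3). For $k=1$ it is the CD policy. When arrival rates are constant, the best ratio rises to $1-1/m(k)$, which is $1-1/e$ for $k=1$. A policy that uses only pickup times, queue lengths, and the scale of the market attains it (Theorem 4), and the CD policy does not (Proposition 2). As a consequence, we obtain the exact worst-case gap between the CLP and the hindsight optimum in both settings (Corollary 1).

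Section 2 describes the model, Section 3 determines the minimax ratio, and Section 4 gives the two simple policies. Section 5 concludes. The appendices contain the proofs.

### 1.2. Literature Review

Dynamic matching with abandonment has been compared with an omniscient benchmark mainly in stationary markets with known compatibilities (Aouad and Sarıtaç 2022, Kessel et al. 2022). Arnosti et al. (2026) prove that $1/2$ is the optimal ratio in that model for general rewards. The example showing that $1/2$ cannot be improved there relies on a thin market and very unequal rewards. Our upper bounds hold with unit rewards in arbitrarily thick markets. Akbarpour et al. (2020) study the value of knowing departure times in a stationary model with random compatibilities.

In online matching with stochastic rewards (Mehta and Panigrahi 2012), the edges of an arrival succeed independently, and the benchmark does not see the outcomes. Here, one hidden threshold determines all edges of a customer, which makes constant guarantees against full hindsight possible. Ekbatani et al. (2026) and Ma et al. (2026) study multiple offers made to the supply side, with different objectives.

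Two of our constants are known from other problems. The first, $1-(k/(k+1))^k$, is the optimal deterministic ratio for online $k$-matching (Kalyanasundaram and Pruhs 2000). It is also the guarantee that Dürr et al. (2016) prove for the Ranking algorithm of Karp et al. (1990) with $k$ random categories, for $k$ a power of two. The policy in Theorem 3 is a version of their algorithm, and our analysis uses the gain-sharing argument of Devanur et al. (2013). What we add is that $k$ offers implement it when compatibilities are hidden, and that no policy with $k$ offers does better, even with randomization and known rates.

The second constant, $1/m(k)$, is the value of the linear-loss inspection game solved by Diamond (1982). Lemma B.1 restates that solution, with a proof for completeness. The drift argument for Theorem 4 is in the tradition of Tassiulas and Ephremides (1992). We are not aware of earlier work that reduces the matching problem to the two-sided game of Section 3.1 or that establishes the upper bounds in Theorems 1 and 4.

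### 1.3. Notation and Terminology

We write $x^+:=\max\{x,0\}$. For a finite set $P\subset[0,1]$ and $x\in[0,1]$, let $\lfloor x\rfloor_P$ be the largest element of $P\cup\{0\}$ that is at most $x$. A maximum over an empty set is $0$.

For $s\ge0$, let $m(s)$ be the expected number of independent uniform $[0,1]$ random variables needed for their sum to exceed $s$. Set $m(s):=0$ for $s<0$. Then $m$ is continuous and strictly increasing on $[0,\infty)$, and

$$m(s)=1+\int_{s-1}^s m(r)\,dr,\qquad s\ge0. \tag{1}$$

In particular, $m(0)=1$, $m(1)=e$, $m(2)=e^2-e$, and $m(3)=e^3-2e^2+e/2$. Wald's identity gives $m(s)\ge2s$.

## 2. The Ride-Sharing Model

An *instance* has $N$ areas, finitely many customer types, and a horizon $T$. In the market of size $n$, drivers arrive in area $i$ according to a Poisson process with rate $n\lambda_i(t)$, and type $j$ customers arrive according to a Poisson process with rate $n\mu_j(t)$. The functions $\lambda_i$ and $\mu_j$ are bounded and measurable. The system starts empty.

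Each driver in area $i$ has a departure time with hazard rate $\theta_i(t)\le\bar\theta$, where $\theta_i$ is right continuous with left limits. He is *present* from his arrival until his departure time, and *available* if he is present and unmatched. We let $Q_i(t)$ be the number of available drivers in area $i$.

Each type $j$ customer has a patience $a$, drawn from a distribution that depends on $j$. She accepts a driver in area $i$ if and only if the pickup time $t_{ij}$ is at most $a$. All primitives are independent. Özkan and Ward (2020) let pickup times and patience distributions change at finitely many epochs. We cover that case by splitting customer types.

A driver and a customer are *compatible* if he is present when she arrives and she would accept him. The *hindsight optimum* $\mathrm{OPT}^n$ is the size of a maximum matching of compatible pairs. An instance is *nontrivial* if $\liminf_n\mathbf E[\mathrm{OPT}^n]/n>0$.

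### 2.1. Admissible Policies

**Definition 1 ($(k,\ell)$-Policies).** Let $k,\ell\in\{1,2,\dots,\infty\}$.

- When a driver arrives, the controller chooses a measurable function of his departure time that takes at most $\ell$ values, and observes its value.
- When a customer arrives, the controller chooses a measurable function of her patience that takes at most $k$ values, and observes its value. The controller then offers her at most one available driver. If she refuses, she is lost and the driver remains available.

The value $\infty$ means exact observation. The controller knows the instance and $n$, and may randomize. The controller also sees past arrivals, past abandonments, and the patience of all earlier customers.

Every admissible policy of Özkan and Ward (2020) is a $(1,1)$-policy. We write $D^{\pi,n}$ for the number of matches under policy $\pi$. The *minimax ratio* over a class of instances is

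$$\inf_{\text{nontrivial instances}}\ \sup_{\pi}\ \liminf_{n\to\infty}\frac{\mathbf E[D^{\pi,n}]}{\mathbf E[\mathrm{OPT}^n]},$$

where $\pi$ specifies a $(k,\ell)$-policy for each $n$.

**Remark 1.** Making up to $k$ successive offers to a customer, who takes the first acceptable one, is a special case of Definition 1. The question is which driver on the list is the first she would accept. The last answer also covers the case in which she would accept none.

## 3. The Minimax Ratio

### 3.1. A Game on the Unit Interval

For a random variable $X$ with values in $[0,1]$, let

$$R_k(X):=\sup_{|P|\le k}\mathbf E\lfloor X\rfloor_P\quad(k<\infty),\qquad R_\infty(X):=\mathbf E[X],$$

and define

$$\gamma(k,\ell):=\inf_X\big\{R_\ell(X)+R_k(1-X)\big\}. \tag{2}$$

This is the value of a game. An adversary splits the unit reward of a match, giving $x$ to the driver and $1-x$ to the customer. The controller chooses $\ell$ levels for the driver and $k$ levels for the customer, and collects the two shares rounded down to those levels.

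**Proposition 1.** *The function $\gamma$ is symmetric. For finite $k$ and $\ell$,*

$$\gamma(k,1)=1-\Big(\frac k{k+1}\Big)^k,\qquad \gamma(k,k)=\frac k{k+1},\qquad \gamma(k,\infty)=1-\frac1{m(k)},$$

*and*

$$\frac1{2k+2}+\frac1{2\ell+2}\ \le\ 1-\gamma(k,\ell)\ \le\ \frac1{2k}+\frac1{2\ell}.$$

Appendix B proves Proposition 1, and Table 1 lists some values.

**Table 1.** Minimax Ratios

| $k$ | $\gamma(k,1)$ | $\gamma(k,k)$ | $\gamma(k,\infty)$ |
|---|---|---|---|
| 1 | 0.500 | 0.500 | 0.632 |
| 2 | 0.556 | 0.667 | 0.786 |
| 3 | 0.578 | 0.750 | 0.850 |
| 4 | 0.590 | 0.800 | 0.885 |
| $\infty$ | 0.632 | 1 | 1 |

### 3.2. An Asymptotic Upper Bound

**Theorem 1.** *For every $k$, $\ell$, and $\epsilon>0$, there is a nontrivial instance in which every $(k,\ell)$-policy satisfies*

$$\limsup_{n\to\infty}\frac{\mathbf E[D^{\pi,n}]}{\mathbf E[\mathrm{OPT}^n]}\le\gamma(k,\ell)+\epsilon .$$

*In this instance, the areas are equally spaced on a line and pickup times are distances. All customers have the same patience distribution, and all drivers have the same constant abandonment rate.*

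The proof, in Appendix A.1, uses a discrete version of the moving hot spot. One sequence of instances serves for all $k$ and $\ell$. The number of areas grows as $\epsilon\to0$.

### 3.3. A Randomized Policy That Attains the Bound

**Theorem 2.** *For every instance, every $k$ and $\ell$, and every $\epsilon>0$, there is a $(k,\ell)$-policy such that, for all sufficiently large $n$,*

$$\mathbf E[D^{\pi,n}]\ge\gamma(k,\ell)\,\mathbf E[\mathrm{OPT}^n]-\epsilon n .$$

*Hence, by Theorem 1, the minimax ratio over all instances is $\gamma(k,\ell)$.*

The policy is constructed in Appendix A.2. It divides time into slots and draws its questions at random, using the solution of a finite linear program. It therefore needs all parameters of the instance. We next consider two cases in which they are not needed.

## 4. Minimax Optimal Policies That Need No Forecasts

Throughout this section, $k$ is finite.

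### 4.1. Time-Varying Arrival Rates

**Definition 2 (Labeled CD Policy).** Give each arriving driver an independent label, uniform on $\{1,\dots,k\}$. Offer an arriving customer the closest available driver with label $1$, then the closest with label $2$, and so on, until she accepts. Skip labels with no available driver, and break ties in favor of the earliest arrival.

**Theorem 3.** *Fix any realization of the arrival times, departure times, and customer patience times. Under the labeled CD policy, the expected number of matches over the labels is at least $\big(1-(k/(k+1))^k\big)\mathrm{OPT}^n$. Hence this policy is minimax optimal among $(k,1)$-policies.*

The proof is in Appendix C. For $k=1$, the policy is the CD policy, and the guarantee $1/2$ holds under any tie-breaking rule because the resulting matching is maximal. Thus, when arrival rates may vary, no admissible policy of Özkan and Ward (2020) has a better worst-case ratio to the hindsight optimum than the CD policy. This is consistent with their findings, because on a given instance the CLP can still be far better.

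### 4.2. Time-Homogeneous Arrival Rates

Suppose that $\lambda_i$ and $\mu_j$ are constant. For $\xi\in[0,1)$, let

$$P_\xi:=\Big\{\frac{m(\xi)}{m(k)},\ \frac{m(\xi+1)}{m(k)},\ \dots,\ \frac{m(\xi+k-1)}{m(k)}\Big\}. \tag{3}$$

**Definition 3 (Threshold Policy).** Fix $B\ge1$. For each arriving customer, draw $\xi$ uniformly from $[0,1)$. For each $p\in P_\xi$, in decreasing order, offer the closest driver among the areas with $Q_i\ge Bp$, if there is one. Stop when the customer accepts.

With one offer, the policy is CD restricted to the areas whose queues reach the random threshold $Be^{\xi-1}$.

**Theorem 4.** *Consider instances with constant arrival rates.*

1. *The threshold policy satisfies*
$$\mathbf E[D^{\pi,n}]\ge\Big(1-\frac1{m(k)}\Big)\mathbf E[\mathrm{OPT}^n]-\frac{nT}{B}\sum_i\lambda_i-NB\Big(\frac12+\frac{\bar\theta T}4\Big).$$
*The error is $o(n)$ if $B\to\infty$ and $B/n\to0$, and it is $O(\sqrt n)$ if $B=\sqrt n$.*

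2. *For every $\epsilon>0$, there is a nontrivial instance with one customer type in which every $(k,\infty)$-policy satisfies $\limsup_n\mathbf E[D^{\pi,n}]/\mathbf E[\mathrm{OPT}^n]\le1-1/m(k)+\epsilon$.*

*Hence the minimax ratio over these instances is $1-1/m(k)$ for every $\ell$.*

The CD policy does not benefit from constant rates.

**Proposition 2.** *For every $\epsilon>0$, there is a nontrivial instance with constant arrival rates in which the CD policy satisfies $\limsup_n\mathbf E[D^{\pi,n}]/\mathbf E[\mathrm{OPT}^n]\le1/2+\epsilon$.*

Both results are proved in Appendix D.

### 4.3. Consequences for the CLP

Let $V^*$ be the optimal value of the CLP with unit weights and no initial drivers. Özkan and Ward (2020, theorem 1 and corollary 1) prove two facts. Every admissible policy has $\limsup_nD^{\pi,n}/n\le V^*$ almost surely. For each $\epsilon>0$, some admissible policy has $\lim_nD^{\pi,n}/n\ge V^*-\epsilon$ almost surely.

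Both statements also hold in expectation, because $D^{\pi,n}/n$ is bounded in $L^2$. For $k=1$, the policies in Definitions 2 and 3 are admissible in their sense. Theorems 1, 3, and 4 therefore give the following result.

**Corollary 1.** *In every instance, $V^*\ge\frac12\limsup_n\mathbf E[\mathrm{OPT}^n]/n$. If arrival rates are constant, the factor $\frac12$ can be replaced by $1-1/e$. Neither factor can be improved.*

## 5. Concluding Remarks

In the worst case, hidden patience costs half of the matches that are possible in hindsight, and exact knowledge of the arrival rates does not reduce this loss. Coarse information about individual customers and drivers does, especially when it comes from both sides.

We have not found a closed form for $\gamma(k,\ell)$ outside the families in Proposition 1. We have also assumed that a customer takes the first acceptable offer. A strategic customer might refuse it in the hope of a closer driver, and the best ratio under that behavior remains open. So does the best ratio for a fixed number of areas.

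## Appendix A. Proofs of Theorems 1 and 2

We use the following form of weak duality. Suppose that drivers and customers carry nonnegative weights, and that the weights of every compatible pair sum to at least $\kappa$. Then $\kappa\,\mathrm{OPT}^n$ is at most the total weight.

### A.1. Proof of Theorem 1

Fix measurable functions $\alpha_i:[0,T]\to[0,1]$. When a driver in area $i$ is matched at time $t$, give him the *share* $\alpha_i(t)$ and give his customer the share $1-\alpha_i(t)$. Unmatched agents get $0$. The shares sum to $D^{\pi,n}$.

**Lemma A.1.** *Fix a $(k,\ell)$-policy, and condition on all arrival times, areas, and types. If $k<\infty$, the share of each customer lies in $P\cup\{0\}$ for a random set $P$ with $|P|\le k$ that is independent of her patience. If $\ell<\infty$, the share of each driver lies in $P\cup\{0\}$ for a random set $P$ with $|P|\le\ell$ that is independent of his departure time.*

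**Proof.** Condition also on the controller's randomization. The offers that a customer would receive after each of her $k$ possible answers are determined by the history before her arrival. That history does not involve her patience, which proves the first claim.

For a driver and each possible answer $\sigma$, consider the run in which he answers $\sigma$ and never departs. Let $t_\sigma$ be the time at which he is matched in that run, if he is. These times are functions of the primitives other than his departure time. Until he departs, the actual run coincides with the run for his actual answer. Therefore, he can be matched only at one of the times $t_\sigma$. □

**The instance.** For an integer $L\ge2$, let $\theta:=L^{-1/2}$ and $T:=L^2$. The areas are $0,\dots,T+L-1$, the customer types are $0,\dots,T-1$, and $t_{ij}=|i-j|$. During period $[s,s+1)$, we set $\lambda_{s+L}=\mu_s=1$ and all other arrival rates to zero. Each driver is present for an exponential time $\tau$ with rate $\theta$. Each customer has patience $L-U$, where $U:=\min\{\lceil\tau'\rceil,L\}$ and $\tau'$ is exponential with rate $\theta$.

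A driver who arrives in period $s$ has *age* $u$ in period $s+u$. At age $u$, his pickup time for the arriving customers is $|L-u|$. For $u<L$, he is therefore acceptable if and only if $\tau'\le u$.

**The hindsight optimum.** Fix $s\le T-L-1$ and $u\in\{1,\dots,L\}$. Pair the customers of period $s+u$ who have $U=u$ with the following drivers of period $s$: those with $\tau\in[u+1,u+2)$ if $u<L$, and those with $\tau\ge L+1$ if $u=L$. These drivers are present throughout period $s+u$ and are acceptable to these customers.

The groups are disjoint for different $(s,u)$. The customer group has Poisson size with mean $n\mathbf P(U=u)$, and the driver group has Poisson size with mean $e^{-2\theta}n\mathbf P(U=u)$. By the law of large numbers,

$$\liminf_n\mathbf E[\mathrm{OPT}^n]/n\ge(T-L)e^{-2\theta}. \tag{A.1}$$

**The policy.** Let $X$ be any random variable in $[0,1]$. By the quantile transform, there is a nondecreasing function $\psi:[0,\infty)\to[0,1]$ such that $\psi(\tau)$ has the law of $X$. Give a driver who is matched at age $u$ the share $\psi(u)$ if $u<L$, and the share $1$ otherwise. Age is a function of area and time, so Lemma A.1 applies.

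A customer has a positive share only if her driver has age $u<L$. Then $\tau'\le u$, so her share is at most $1-\psi(\tau')$. By Lemma A.1, it is at most $\lfloor1-\psi(\tau')\rfloor_P$, with $|P|\le k$ and $P$ independent of $\tau'$. Its expectation is thus at most $R_k(1-X)$. For $k=\infty$, the same bound holds without the rounding.

A driver who is matched at age $u$ has $\tau+1>u$. His share is therefore at most

$$\lfloor\psi(\tau+1)\rfloor_P+\mathbb I(\tau>L-1),$$

with $|P|\le\ell$ and $P$ independent of $\tau$, again without the rounding if $\ell=\infty$. The law of $\tau+1$ is that of $\tau$ given $\tau\ge1$. Hence the expected share is at most $e^\theta R_\ell(X)+e^{-\theta(L-1)}$.

On average, there are $nT$ drivers and $nT$ customers. Summing the shares and taking the infimum over $X$ gives

$$\mathbf E[D^{\pi,n}]\le nT\big(e^\theta\gamma(k,\ell)+e^{-\theta(L-1)}\big).$$

Divide by (A.1) and let $L\to\infty$. Because $\theta\to0$, $\theta L\to\infty$, and $L/T\to0$, the bound on the ratio tends to $\gamma(k,\ell)$. □

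### A.2. Proof of Theorem 2

Divide $[0,T)$ into slots $[(s-1)h,sh)$ of equal length $h$. A driver *covers* a slot if he arrived in an earlier slot and is present throughout it. He *meets* a slot if he is present at some time in it.

**The policy.** A *plan* for a driver is an ordered list of at most $\ell$ distinct slots after his arrival slot. A plan for a customer is an ordered list of at most $k$ distinct areas. Each agent independently draws a plan from a distribution that depends on the agent's area or type and on the arrival slot. Let $y$ be the vector of these distributions. It ranges over a finite product of simplices.

A driver in area $i$ is asked for the first listed slot $s$ that he covers, and he joins *pool* $(i,s)$. A customer in slot $s$ is asked for the first listed area $i$ that she would accept. She is offered an available driver from pool $(i,s)$, if there is one. As in Remark 1, an agent for whom no entry qualifies names the last one. Agents with empty lists are ignored.

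Let $U_{is}$ count the drivers in pool $(i,s)$ who cover slot $s$. Let $Z_{is}$ count the customers in slot $s$ who name area $i$ and would accept it. If one of these customers is not served, then all $U_{is}$ drivers have already been matched. So the pool produces at least $\min\{U_{is},Z_{is}\}$ matches.

The two counts are Poisson with means $nu_{is}(y)$ and $nz_{is}(y)$, where $u_{is}$ and $z_{is}$ are linear in $y$. For the best $y$, we therefore have $\mathbf E[D^{\pi,n}]\ge nV_h-O(\sqrt n)$, where, by the minimax theorem,

$$V_h:=\max_y\sum_{i,s}\min\{u_{is}(y),z_{is}(y)\}=\min_{x}\max_y\sum_{i,s}\big(x_{is}u_{is}(y)+(1-x_{is})z_{is}(y)\big), \tag{A.2}$$

and $x$ ranges over arrays with entries in $[0,1]$. It remains to bound the inner maximum from below for an arbitrary $x$.

**Plans for given prices.** Fix $x$, and let $\mathcal X$ be the finite set of its entries. If $X$ takes values in $\mathcal X$, then $R_\ell(X)$ is attained by a set $P\subset\mathcal X$, and $R_k(1-X)$ is attained by a set $P'\subset1-\mathcal X$. The minimax theorem for finite games thus gives random sets $P$ and $P'$, of sizes at most $\ell$ and $k$, with the following property. The nondecreasing functions $f(v):=\mathbf E\lfloor v\rfloor_P$ and $g(v):=\mathbf E\lfloor v\rfloor_{P'}$ satisfy

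$$f(v)+g(1-v)\ge\gamma(k,\ell)\qquad\text{for all }v\in\mathcal X. \tag{A.3}$$

A driver $d$ in area $i$ draws a copy of $P$. For each $p\in P$, in decreasing order, he lists the earliest slot $s$ after his arrival slot with $x_{is}\ge p$. He skips $p$ if no such slot exists or if it is already listed.

Let $X_d$ be the largest $x_{is}$ over the slots that he covers. Those slots are consecutive and begin right after his arrival slot. So, if $\lfloor X_d\rfloor_P>0$, he covers the slot associated with that level. The first listed slot $s$ that he covers then has $x_{is}\ge\lfloor X_d\rfloor_P$.

A customer $c$ in slot $s$ draws a copy of $P'$. For each $p\in P'$, in decreasing order, she lists the closest area $i$ with $1-x_{is}\ge p$, with the same skipping rule. Let $Y_c$ be the largest $1-x_{is}$ over the areas that she would accept. She accepts every area that is no farther than an acceptable one. So, if $\lfloor Y_c\rfloor_{P'}>0$, she accepts the area associated with that level, and the area she names has $1-x_{is}\ge\lfloor Y_c\rfloor_{P'}$.

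Under these plans, the sum on the right-hand side of (A.2) is at least

$$\frac1n\,\mathbf E\Big[\sum_df(X_d)+\sum_cg(Y_c)\Big]. \tag{A.4}$$

**Comparison with the hindsight optimum.** Let $\tilde X_d$ be the largest $x_{is}$ over the slots that $d$ meets. If $d$ is in area $i$ and is compatible with a customer $c$ in slot $s$, then $\tilde X_d\ge x_{is}$ and $Y_c\ge1-x_{is}$. By (A.3) and weak duality,

$$\gamma(k,\ell)\,\mathrm{OPT}^n\le\sum_df(\tilde X_d)+\sum_cg(Y_c). \tag{A.5}$$

Let $\varphi_i(t)$ and $\tilde\varphi_i(t)$ be the expectations of $f(X_d)$ and $f(\tilde X_d)$ for a driver who arrives in area $i$ at time $t$. Fix $t\ge h$ and $z\in[0,1)$. Let $s$ be the earliest slot, no earlier than the one containing $t$, with $f(x_{is})>z$.

A driver who arrives at $t$ has $f(\tilde X_d)>z$ only if such an $s$ exists and he meets it. That requires surviving the interval $[t,\max\{t,(s-1)h\}]$. A driver who arrives at $t-h$ has $f(X_d)>z$ if he survives the interval $[t-h,sh]$. The second interval contains the first and is at most $2h$ longer, so the two survival probabilities differ by at most $2\bar\theta h$. Integrating over $z$ gives

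$$\tilde\varphi_i(t)\le\varphi_i(t-h)+2\bar\theta h.$$

Consequently, $\mathbf E\sum_df(\tilde X_d)\le\mathbf E\sum_df(X_d)+n\,\omega(h)$, where

$$\omega(h):=\sum_i\Big(\int_0^h\lambda_i(t)\,dt+\int_0^{T-h}|\lambda_i(t+h)-\lambda_i(t)|\,dt+2\bar\theta h\int_0^T\lambda_i(t)\,dt\Big).$$

This quantity does not depend on $x$. It tends to $0$ with $h$, by the continuity of translation in $L^1$. Combining (A.2), (A.4), and (A.5) yields

$$\gamma(k,\ell)\,\mathbf E[\mathrm{OPT}^n]\le n\big(V_h+\omega(h)\big).$$

Choosing $h$ with $\omega(h)<\epsilon/2$ completes the proof. □

## Appendix B. Proof of Proposition 1

**Lemma B.1 (Diamond 1982).** *Let $k<\infty$ and $M:=m(k)$.*

1. *If $\xi$ is uniform on $[0,1)$, then $\mathbf E\lfloor v\rfloor_{P_\xi}=(v-1/M)^+$ for all $v\in[0,1]$.*
2. *There is a random variable $V$ in $[1/M,1]$ with $R_k(V)=\mathbf E[V]-1/M$.*

**Proof.** Let $p(s):=m(s)/M$.

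*Part 1.* Both sides vanish if $v<1/M$. Otherwise, $v=p(s)$ for some $s\in[0,k]$. The largest point $\sigma$ of $\xi+\mathbb Z$ that is at most $s$ is uniform on $(s-1,s]$, and $\lfloor v\rfloor_{P_\xi}=p(\sigma)$ almost surely. By (1), the expectation is $(m(s)-1)/M=v-1/M$.

*Part 2.* Let $H(s):=m(k-s)/M$. Define $V$ by $\mathbf P(V\ge p(s))=H(s)$ for $s\in[0,k]$. By (1), for noninteger $s\in(0,k)$,

$$p'(s)=p(s)-p(s-1),\qquad H'(s)=H(s+1)-H(s). \tag{B.1}$$

Let $W(s):=\int_{[0,s]}H(r+1)\,dp(r)$, where $dp$ includes the atom at $0$, and let $W(s):=0$ for $s<0$. The function $W$ is nondecreasing and is constant on $[k-1,k]$. Define

$$K(b):=\big(p(b)-p(b-1)\big)H(b)-W(b)+W(b-1),\qquad b\in[0,k].$$

The jumps of $p(b-1)$ and $W(b-1)$ at $b=1$ cancel, so $K$ is continuous. By (B.1), for noninteger $b$,

$$K'(b)=p'(b)\big(H(b)+H'(b)-H(b+1)\big)=0.$$

Hence $K$ is a constant.

Because $H$ is nonincreasing, $(p(b-1)-p(a))H(b)\le W(b-1)-W(a)$ for all $a\in[-1,k]$ and $b\in[0,k]$, whichever of $a$ and $b-1$ is larger. Therefore,

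$$\big(p(b)-p(a)\big)H(b)\le K+W(b)-W(a), \tag{B.2}$$

with equality if $a=b-1$ or if both $a$ and $b-1$ are negative.

Since $V\ge p(0)$, it suffices to consider sets $P=\{p(s_1),\dots,p(s_k)\}$ with $0\le s_1\le\dots\le s_k\le k$. Put $s_0:=-1$. By (B.2),

$$\mathbf E\lfloor V\rfloor_P=\sum_{r=1}^k\big(p(s_r)-p(s_{r-1})\big)H(s_r)\le kK+W(k).$$

Equality holds for every $P_\xi$. Averaging over $\xi$ and using part 1 gives $R_k(V)=kK+W(k)=\mathbf E[V]-1/M$. □

**Symmetry and the case $\ell=\infty$.** Replacing $X$ by $1-X$ in (2) proves symmetry. Also,

$$1-R_\ell(X)-R_k(1-X)=\big(\mathbf E[X]-R_\ell(X)\big)+\big(\mathbf E[1-X]-R_k(1-X)\big). \tag{B.3}$$

By Lemma B.1, the largest possible value of the second term is $1/m(k)$. This gives $\gamma(k,\infty)=1-1/m(k)$. It also gives

$$1-\gamma(k,\ell)\le\frac1{m(k)}+\frac1{m(\ell)}\le\frac1{2k}+\frac1{2\ell}.$$

**The lower bound on $1-\gamma$ and the case $\ell=k$.** Let $X$ be uniform. If a set $P$ cuts $[0,1]$ into intervals of lengths $\delta_0,\dots,\delta_k$, then

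$$\mathbf E\big[X-\lfloor X\rfloor_P\big]=\frac12\sum_r\delta_r^2\ge\frac1{2k+2}.$$

By (B.3), this proves the lower bound on $1-\gamma(k,\ell)$. In particular, $\gamma(k,k)\le k/(k+1)$. Conversely, the set $P=\{r/(k+1):1\le r\le k\}$ satisfies $\lfloor x\rfloor_P+\lfloor1-x\rfloor_P\ge k/(k+1)$ for every $x\in[0,1]$.

**The case $\ell=1$.** Let $b_r:=(k/(k+1))^{k+1-r}$ for $r=1,\dots,k+1$. Since $b_{r+1}-b_r=b_r/k$,

$$\frac1k\sum_{q<r}b_q+(1-b_r)=1-b_1,\qquad r=1,\dots,k+1. \tag{B.4}$$

Take $P'=\{1-b_1,\dots,1-b_k\}$, and take $P=\{b_q\}$ with $q$ uniform on $\{1,\dots,k\}$. Given $x$, let $r$ be the least index with $x\le b_r$. Then $\mathbf E\lfloor x\rfloor_P+\lfloor1-x\rfloor_{P'}$ is at least the left-hand side of (B.4). Hence $\gamma(k,1)\ge1-b_1$.

Conversely, let $A:=(k/(k+1))^{k+1}$, and let $\mathbf P(X\ge x)=A/x$ for $x\in[A,1]$. Then $R_1(X)=A$. To bound $R_k(1-X)$, it suffices to consider sets $P'=\{1-x_1,\dots,1-x_k\}$ with $A\le x_1\le\dots\le x_k\le x_{k+1}:=1$. We have

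$$\mathbf E\lfloor1-X\rfloor_{P'}=\sum_{r=1}^k(x_{r+1}-x_r)\Big(1-\frac A{x_r}\Big)=1+kA-\Big(x_1+\sum_{r=1}^k\frac{Ax_{r+1}}{x_r}\Big).$$

The $k+1$ terms in the last parentheses have product $A^k$. By the arithmetic–geometric mean inequality, their sum is at least $(k+1)A^{k/(k+1)}=(k+1)b_1$. Since $(k+1)A=kb_1$, we obtain $R_1(X)+R_k(1-X)\le1-b_1$. □

## Appendix C. Proof of Theorem 3

Let each customer order all drivers by label, then by pickup time, and then by arrival time. If some available driver with label $r$ is acceptable to her, then so is the closest one with label $r$. The policy therefore matches her to the first unmatched compatible driver in her order.

When a driver with label $r$ is matched, give him weight $b_r$, as defined in Appendix B, and give his customer weight $1-b_r$. Unmatched agents get $0$. The total weight is the number of matches.

Fix a compatible pair $(d,c)$ and the labels of all drivers other than $d$. Run the policy without $d$, and let $r$ be the label of the driver matched to $c$. Set $r:=k+1$ if she is unmatched. We make two observations about the run with $d$.

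First, at all times, the set of drivers not yet matched contains the corresponding set in the run without $d$. This follows by induction over the customers: if a customer's first choice in the larger set belongs to the smaller set, it is also her first choice there. Hence the weight of $c$ is at least $1-b_r$, whatever the label of $d$.

Second, if the label of $d$ is less than $r$, then $d$ is matched. Indeed, if he is still unmatched when $c$ arrives, the two runs have agreed so far, and $c$ chooses him. Hence the expected weight of $d$ is at least $\frac1k\sum_{q<r}b_q$.

By (B.4), the expected weights of $d$ and $c$ sum to at least $1-b_1=1-(k/(k+1))^k$. Summing over a maximum matching proves the guarantee. Minimax optimality follows from Remark 1, Theorem 1, and Proposition 1. □

## Appendix D. Proofs of Theorem 4 and Proposition 2

Let $M:=m(k)$.

### D.1. Proof of Theorem 4, Part 1

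For $v\in[0,1]^N$ and a type $j$ customer with patience $a$, let $V_j(v):=\max\{v_i:t_{ij}\le a\}$. Define

$$G(v):=\sum_i\lambda_i(1-v_i)+\sum_j\mu_j\,\mathbf E\big[(V_j(v)-1/M)^+\big].$$

Give each driver in area $i$ the weight $1-v_i$, and give each customer the weight $(V_j(v)-1/M)^+$. The weights of a compatible pair sum to at least $1-1/M$. Weak duality gives

$$(1-1/M)\,\mathbf E[\mathrm{OPT}^n]\le nT\,G(v)\qquad\text{for every }v\in[0,1]^N. \tag{D.1}$$

Let $\phi(q):=\min\{q/B,1\}$ and $\Psi(q):=\sum_{r=1}^q(1-\phi(r))$, so that $0\le\Psi\le B/2$. Let $D(t)$ count the matches up to time $t$. We bound the drift of $D(t)+\sum_i\Psi(Q_i(t))$, writing $v_i:=\phi(Q_i)$. There are three kinds of transitions.

- A driver arrival in area $i$ adds $1-\phi(Q_i+1)\ge1-v_i-1/B$.
- Abandonments in area $i$ contribute the drift $-\theta_i(t)Q_i(1-v_i)\ge-\bar\theta B/4$.
- A match with a driver in area $i$ adds $1-(1-v_i)=v_i$.

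Consider an arriving type $j$ customer. The offer associated with $p\in P_\xi$ comes from the closest area with $v_i\ge p$. It exists and is acceptable if and only if $p\le V_j(v)$. The customer therefore adds at least $\lfloor V_j(v)\rfloor_{P_\xi}$. By Lemma B.1, the expectation of this amount is $\mathbf E[(V_j(v)-1/M)^+]$.

The total drift is thus at least

$$nG(v)-\frac nB\sum_i\lambda_i-\frac{N\bar\theta B}4.$$

By (D.1), the first term is at least $(1-1/M)\mathbf E[\mathrm{OPT}^n]/T$ in every state. Dynkin's formula and the bound $\sum_i\Psi(Q_i(T))\le NB/2$ complete the proof. □

### D.2. Proof of Theorem 4, Part 2

We first note a simple fact. Take a Poisson stream of drivers and a Poisson stream of customers who would accept them, both with constant rate $n\rho$. Their maximum matching has expected size $n\rho T-o(n)$. To see this, divide time into slots of length $h$. Match the drivers who remain present for at least $2h$ to the customers of the slot after their arrival slot. Then let $n\to\infty$ and $h\to0$.

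Take $V$ from Lemma B.1, part 2. There is one customer type, with $\mu=1$ and patience $a=\lceil NV\rceil$. Area $i\in\{1,\dots,N\}$ has pickup time $i$ and arrival rate $\lambda_i=\mathbf P(a=i)$. The abandonment rate is any constant. Pairing area $i$ with the customers who have $a=i$ gives $\mathbf E[\mathrm{OPT}^n]=nT-o(n)$.

Use the shares of Appendix A.1 with $\alpha_i=1-(i-1)/N$. Whatever the controller knows about the drivers, their expected total share is at most

$$nT\sum_i\lambda_i\alpha_i\le nT\big(1-\mathbf E[V]+1/N\big).$$

A customer who accepts area $i$ has share $(i-1)/N<V$. By Lemma A.1, her expected share is at most $R_k(V)=\mathbf E[V]-1/M$. Hence

$$\mathbf E[D^{\pi,n}]\le nT\big(1-1/M+1/N\big).$$

Choosing $N\ge1/\epsilon$ completes the proof. □

### D.3. Proof of Proposition 2

Let $\delta:=K^{-1/2}$ for a large integer $K$. The road network is a star. Areas $1,\dots,K$ are at distance $1$ from the hub and have $\lambda_i=1/K$. Area $0$ is at distance $2$ from the hub and has $\lambda_0=1$. The abandonment rate is any constant.

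Type $0$ customers arrive at the hub, with $\mu_0=1+\delta$ and patience $2$. For $j\ge1$, type $j$ customers arrive in area $j$, with $\mu_j=1/K$ and patience $0$. Pair type $j$ with area $j$ for each $j\ge1$, and pair a unit-rate substream of type $0$ with area $0$. By the fact in Appendix D.2, $\mathbf E[\mathrm{OPT}^n]\ge2nT-o(n)$.

Under the CD policy, $S:=\sum_{i\ge1}Q_i$ increases at rate $n$. When it is positive, it decreases at rate at least $(1+\delta)n$. It is therefore stochastically dominated by a stationary $M/M/1$ queue with mean $1/\delta$. Customers of types $j\ge1$ are matched at total rate at most $nS/K$. Hence

$$\mathbf E[D^{\pi,n}]\le nT\Big(1+\delta+\frac1{\delta K}\Big)=nT(1+2\delta).$$

Letting $K\to\infty$ proves the claim. □
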